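\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Av}{Av}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A Short Convergence Proof for Decentralized Zeroth-Order\\
Coordinate Methods, and a Powerball Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang et al.\ (2022) state that the decentralized zeroth-order method ZOOM-PB
converges at the rate $\mathcal{O}(\sqrt{p/(nT)})$ for every powerball exponent
$\gamma\in[\frac12,1]$. We give a short, self-contained proof for $\gamma=1$,
which is the method ZOOM. The three estimates of the theorem follow, with
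explicit constants, from one linear inequality for the mean square of the search
directions. The remaining range cannot be proved as stated: for every
$\gamma<1$, a one-dimensional example refutes the gradient estimate and the cost
estimate. For these exponents we prove the consensus estimate, and a gradient
bound with an error floor that cannot be removed.
\end{abstract}

\section{Introduction}

In decentralized optimization~\cite{tsitsiklis,nedic}, $n$ agents minimize the
average of their private costs while talking only to their neighbors. The
stochastic form of the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\qquad f_i(x)=\E_{\xi_i}[F_i(x,\xi_i)],
\end{equation}
where the costs are smooth but need not be convex. A zeroth-order (ZO) method
sees values of $F_i$ and never a gradient.

Several such methods have been analyzed. ZONE-M~\cite{zone} uses a number of
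samples per round that grows with the horizon $T$. Yi et al.~\cite{yi} reach the
rate $\mathcal{O}(\sqrt{p/(nT)})$ with two samples per agent and round. Zhang,
Shen, Sun, Dong, Xie and Zhang~\cite{zoom} state the same rate for the coordinate
method ZOOM (their Theorem~1) and for ZOOM-PB (their Theorem~2), which raises the
gradient estimate to a signed power $\gamma\in[\frac12,1]$. Their argument rests
on three imported lemmas and a Lyapunov estimate with about ten auxiliary
constants.

The closest later work, and the simplest proof for ZOOM that we know, is due to
Zhang, Liu, Zhang and Xie~\cite{gain}. They prove three moment bounds, insert them
into a Lyapunov function, and reduce the step size several times to absorb error
terms. Their theorem assumes that a fixed fraction of the coordinates is sampled,
and its difference radii are smaller than those of~\cite{zoom} by a factor
$\sqrt p$. They also observe that for $\gamma<1$ the averaged powerball direction
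can point the wrong way, and they change the algorithm so that the nonlinear term
has vanishing weight.

In this paper, we prove the theorem for ZOOM under its original hypotheses, with
one moment bound, one absorption and no Lyapunov function. Two choices shorten the
argument. First, each finite difference is compared directly with the sample
gradient at the \emph{network average}, so bias and disagreement form a single
error. Second, the mean square $M$ of the search directions is left as an unknown
until the end, where it satisfies $M\le\text{const}+M/2$. We then show that
\emph{Theorem~2 of~\cite{zoom} is false for every $\gamma<1$}, and prove the part
of it that survives.

The basic tools are not new. Summing a descent recursion and a consensus recursion
is standard for decentralized SGD~\cite{lian,koloskova}. The sampling identities
and the finite-difference estimate also appear in~\cite{gain}. Closing a loop of
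inequalities is the small-gain idea, used for networks in~\cite{diging}. Our
counterexample makes the observation of~\cite{gain} concrete, using the kind of
asymmetry known to defeat sign-based methods~\cite{karimireddy,chen,jiang}.

\section{Background and Assumptions}

We use the setting of~\cite{zoom}. The norm $\|\cdot\|$ is Euclidean and
$\|\cdot\|_q$ is the $\ell_q$ norm. For vectors $w_1,\dots,w_n\in\mathbb{R}^p$, we
write $\bar w$ for their mean and $\bm w\in\mathbb{R}^{np}$ for their stack.

\subsection{Graph Theory}

The $n\ge2$ agents are the vertices of a weighted undirected graph $\mathcal G$
with Laplacian $L$. When $\mathcal G$ is connected, the eigenvalues of $L$ are
$0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. For $0<\alpha<2/\lambda_n$ put
\[
\mu=1-\max_{i\ge2}|1-\alpha\lambda_i|\in(0,1].
\]
Let $\bm L=L\otimes I_p$, and let $\bm K$ be the orthogonal projection
$(w_i)_i\mapsto(w_i-\bar w)_i$. Diagonalizing $L$ gives
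\begin{equation}\label{eq:mix}
\|\bm K(I-\alpha\bm L)\bm w\|\le(1-\mu)\|\bm K\bm w\|.
\end{equation}

\subsection{Smooth Function}

We call $\phi$ $L_f$-smooth if $\nabla\phi$ is $L_f$-Lipschitz. In that case
\begin{equation}\label{eq:smooth}
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\tfrac{L_f}{2}\|y-x\|^2.
\end{equation}

\subsection{Gradient Approximation}

In round $k$, agent $i$ holds a point $x=x_{i,k}$, a sample $\xi=\xi_{i,k}$ and a
prescribed radius $\delta=\delta_{i,k}>0$. Let $h_{i,k}\in\mathbb{R}^p$ have
$j$th entry
\[
\frac{F_i(x+\delta e_j,\xi)-F_i(x,\xi)}{\delta}\ \ \text{(Option 1)}
\quad\text{or}\quad
\frac{F_i(x+\delta e_j,\xi)-F_i(x-\delta e_j,\xi)}{2\delta}\ \ \text{(Option 2)}.
\]
The agent computes only the entries in a uniformly random set $\mathcal S_{i,k}$
of $n_c$ coordinates. Its estimator is $g_{i,k}=P_{i,k}h_{i,k}$, where the diagonal
matrix $P_{i,k}$ has entries $s=p/n_c$ on $\mathcal S_{i,k}$ and $0$ elsewhere.
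Each coordinate is chosen with probability $1/s$, so for a fixed vector $w$ and
$q\ge1$,
\begin{equation}\label{eq:sample}
\E[P_{i,k}w]=w,\qquad \E\|P_{i,k}w\|_q^q=s^{q-1}\|w\|_q^q.
\end{equation}
As usual, all the samples $\xi_{i,k}$ and sets $\mathcal S_{i,k}$ are independent.
We write $\E_k$ for expectation conditional on the rounds before $k$.

\subsection{Powerball Function}

The powerball map~\cite{powerball} is $\sigma(t,\gamma)=\sgn(t)|t|^\gamma$, applied
to vectors entry by entry. It is increasing in $t$, and is the identity for
$\gamma=1$.

\subsection{Assumptions}

\begin{assumption}\label{as:first}
$\mathcal G$ is connected.
\end{assumption}
\begin{assumption}
$f$ attains a finite minimum $f^*$.
\end{assumption}
\begin{assumption}\label{as:smooth}
Each $F_i(\cdot,\xi_i)$ is almost surely $L_f$-smooth, where $L_f>0$.
\end{assumption}
\begin{assumption}\label{as:var}
For all $i$ and $x$, every entry of $\nabla F_i(x,\xi_i)-\nabla f_i(x)$ has second
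moment at most $\zeta^2$. We put $\sigma_1^2=p\zeta^2$.
\end{assumption}
\begin{assumption}\label{as:last}
$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_2$ for all $i$ and $x$.
\end{assumption}

Assumptions~\ref{as:smooth} and~\ref{as:var} allow differentiation under the
expectation. Hence $\E\nabla F_i(x,\xi_i)=\nabla f_i(x)$, the function $f$ is
$L_f$-smooth, and
\begin{equation}\label{eq:noise}
\E\|\nabla F_i(x,\xi_i)-\nabla f(x)\|^2\le\sigma_*^2:=\sigma_1^2+\sigma_2^2.
\end{equation}

\section{The Algorithms}

\subsection{Algorithm Description}

Starting from arbitrary points $x_{i,0}$, ZOOM-PB performs the update
\begin{equation}\label{eq:alg}
x_{i,k+1}=x_{i,k}-\alpha\sum_{j=1}^nL_{ij}x_{j,k}-\eta u_{i,k},
\qquad u_{i,k}=\sigma(g_{i,k},\gamma).
\end{equation}
ZOOM is the case $\gamma=1$. The columns of $L$ sum to zero, so
$\bar x_{k+1}=\bar x_k-\eta\bar u_k$. Throughout, the parameters satisfy
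\begin{equation}\label{eq:param}
T\ge\frac{n^3}{p},\qquad 0<\alpha<\frac{2}{\lambda_n},\qquad
\eta=\sqrt{\frac{n}{pT}},\qquad
\delta_{i,k}\le\frac{\kappa_\delta}{(pn(k+1))^{1/4}}.
\end{equation}
These are the choices of~\cite{zoom}, except that $\alpha$ is restricted there to
the smaller interval $(0,\lambda_2/(2\lambda_n^2))$. Either option and any
$1\le n_c\le p$ are allowed. With $\eps=\sqrt{p/(nT)}$, we have
\begin{equation}\label{eq:scales}
\frac1{\eta T}=\frac{\eta p}{n}=\eps,\qquad \eta^2p=\frac nT\le\eps.
\end{equation}

\subsection{Convergence Analysis}

For random variables $Y_{i,k}$, let
$\Av Y_{i,k}=\frac1{nT}\sum_{i=1}^n\sum_{k=0}^{T-1}\E Y_{i,k}$. Define
\[
v_k=\nabla f(\bar x_k),\qquad \Delta_k=\E f(\bar x_k)-f^*,\qquad
G=\Av\|v_k\|^2,\qquad D=\Av\|x_{i,k}-\bar x_k\|^2.
\]
The estimates claimed in~\cite{zoom} for all $\gamma\in[\frac12,1]$ are
\begin{subequations}\label{eq:claim}
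\begin{align}
\Av\|v_k\|_{1+\gamma}^2&=\mathcal O\big(\sqrt{p/(nT)}\big)+\mathcal O(n/T),
\label{eq:a}\\
\Delta_T&=\mathcal O(1),\label{eq:b}\\
D&=\mathcal O(n/T).\label{eq:c}
\end{align}
\end{subequations}
To give explicit constants, put $d_0=\|\bm K\bm x_0\|^2/n^2$ and
\[
B=\frac{2\Delta_0}{L_f}+2\kappa_\delta^2+d_0,\qquad
M_*=B+\frac{4\sigma_*^2}{n_c},\qquad
\Lambda=L_f+\frac{4L_f^2}{\mu^2},\qquad
T_0=\frac{16\Lambda^2p}{n\,n_c^2}.
\]

\begin{theorem}[ZOOM]\label{thm:zoom}
Let Assumptions~\ref{as:first}--\ref{as:last} and~\eqref{eq:param} hold, and let
$\gamma=1$. Then \eqref{eq:a}--\eqref{eq:c} hold. Moreover, once $T\ge T_0$,
\begin{equation}\label{eq:explicit}
G+2\eps\Delta_T\le\big(2\Delta_0+4L_f^2\kappa_\delta^2+L_fM_*\big)\eps
+\frac{4L_f^2M_*}{\mu^2}\,\frac nT,
\qquad D\le\frac{2M_*}{\mu^2}\,\frac nT.
\end{equation}
\end{theorem}

\begin{theorem}[ZOOM-PB]\label{thm:pb}
Let $\gamma\in[\frac12,1)$, and consider problems satisfying
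Assumptions~\ref{as:first}--\ref{as:last}, with parameters~\eqref{eq:param}.
\begin{enumerate}
\item[(i)] There is a problem for which $\Av\|v_k\|_{1+\gamma}^2$ has a positive
limit and $\Delta_T\to\infty$ as $T\to\infty$. Thus \eqref{eq:a} and~\eqref{eq:b}
are false.
\item[(ii)] Estimate~\eqref{eq:c} always holds. Once $T\ge T_0$, we have
$D\le(2M_*+4)\,n/(\mu^2T)$.
\item[(iii)] For every problem, with $q=1+\gamma$,
\[
\limsup_{T\to\infty}\big(\Av\|v_k\|_q^q\big)^{1/q}\le2p^{1/q-1/2}\sigma_*.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
As in~\cite{zoom}, the $\mathcal O$ notation hides $L_f$, $\sigma_1$, $\sigma_2$,
$\kappa_\delta$, the mixing rate and the initial errors. The constants
in~\eqref{eq:explicit} have no further dependence on $n$ or $p$, and the
coefficient of $\eps$ does not involve the graph. For the finitely many horizons
$T<T_0$, the constants may also depend on $n$ and $p$. Section~\ref{sec:short}
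shows that some exception of this kind is necessary.
\end{remark}

The proofs use three lemmas, valid for every $\gamma\in[\frac12,1]$. Split
\[
h_{i,k}=v_k+z_{i,k}+r_{i,k},\qquad
z_{i,k}=\nabla F_i(\bar x_k,\xi_{i,k})-v_k,\qquad
r_{i,k}=h_{i,k}-\nabla F_i(\bar x_k,\xi_{i,k}).
\]
Then $\E_k\bar z_k=0$, and $\Av\|z_{i,k}\|^2\le\sigma_*^2$ by~\eqref{eq:noise}. Set
\[
R=\Av\|r_{i,k}\|^2,\qquad M=\tfrac1p\Av\|u_{i,k}\|^2,\qquad m_k=\E_k\bar u_k.
\]

\begin{lemma}\label{lem:R}
$R\le2L_f^2(D+2\kappa_\delta^2\eps)$.
\end{lemma}

\begin{proof}
Under either option, the mean value theorem shows that the $j$th entry of $h_{i,k}$
equals $\partial_jF_i(x_{i,k}+te_j,\xi_{i,k})$ for some $|t|\le\delta_{i,k}$. It is
therefore within $L_f\delta_{i,k}$ of $\partial_jF_i(x_{i,k},\xi_{i,k})$, and
\begin{equation}\label{eq:r}
\|r_{i,k}\|\le L_f\big(\sqrt p\,\delta_{i,k}+\|x_{i,k}-\bar x_k\|\big).
\end{equation}
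Square and average. Since $\sum_{k<T}(k+1)^{-1/2}\le2\sqrt T$, we have
$\Av p\delta_{i,k}^2\le2\kappa_\delta^2\eps$.
\end{proof}

By \eqref{eq:noise}, \eqref{eq:r} and $\|u_{i,k}\|\le\sqrt p+s\|h_{i,k}\|$, the
update has linear growth: $\E\|\bm x_{k+1}\|^2\le C(1+\E\|\bm x_k\|^2)$, with $C$
independent of $k$, $T$ and the admissible radii. So all the averages above are
finite, and the horizons $T<T_0$ affect only the constants in~\eqref{eq:claim}.
\emph{From now on we assume $T\ge T_0$, that is, $4\Lambda\eps\le n_c$.}

\begin{lemma}\label{lem:D}
$D\le\dfrac{d_0+M}{\mu^2}\,\dfrac nT$.
\end{lemma}

\begin{proof}
By \eqref{eq:mix} and convexity of the square,
\[
\|\bm K\bm x_{k+1}\|^2
\le\big((1-\mu)\|\bm K\bm x_k\|+\eta\|\bm u_k\|\big)^2
\le(1-\mu)\|\bm K\bm x_k\|^2+\frac{\eta^2}{\mu}\|\bm u_k\|^2.
\]
Take expectations, sum over $k<T$ and divide by $nT$. By~\eqref{eq:scales}, this
gives $\mu D\le(d_0+M/\mu)\,n/T$. Finally, $\mu\le1$.
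\end{proof}

\begin{lemma}\label{lem:descent}
$2\Av\langle v_k,m_k\rangle+2\eps\Delta_T
\le L_f\eta\Av\|m_k\|^2+\eps(2\Delta_0+L_fM)$.
\end{lemma}

\begin{proof}
Given the past, the directions $u_{1,k},\dots,u_{n,k}$ are independent, so their
variances add. Thus \eqref{eq:smooth} yields
\[
\E_kf(\bar x_{k+1})\le f(\bar x_k)-\eta\langle v_k,m_k\rangle
+\frac{L_f\eta^2}{2}\Big(\|m_k\|^2+\frac1{n^2}\sum_{i=1}^n\E_k\|u_{i,k}\|^2\Big).
\]
Take expectations, sum over $k<T$, multiply by $2/(\eta T)=2\eps$, and use
$\eta p/n=\eps$.
\end{proof}

The condition on $T$ is used only through the following two inequalities:
\begin{equation}\label{eq:small}
L_f\eta\le\frac14,\qquad
2R+\eps(2\Delta_0+L_fM)\le\frac{n_c}{4}(B+M).
\end{equation}
The first holds because $\eta^2\le\eps/p\le1/(4\Lambda)\le1/(16L_f^2)$. For the
second, Lemmas~\ref{lem:R} and~\ref{lem:D} and $n/T\le\eps$ bound the left side by
\[
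\eps\big(2\Delta_0+8L_f^2\kappa_\delta^2+4L_f^2d_0/\mu^2+\Lambda M\big)
\le\Lambda\eps(B+M).
\]

\begin{proof}[Proof of Theorem~\ref{thm:zoom}]
Here $u_{i,k}=P_{i,k}h_{i,k}$, so \eqref{eq:sample} gives $m_k=v_k+\E_k\bar r_k$.
By Jensen's inequality,
\[
2\Av\langle v_k,m_k\rangle-\Av\|m_k\|^2=G-\Av\|m_k-v_k\|^2\ge G-R.
\]
Since $L_f\eta\le1$, Lemma~\ref{lem:descent} implies
\begin{equation}\label{eq:G}
G+2\eps\Delta_T\le R+\eps(2\Delta_0+L_fM).
\end{equation}
Now use \eqref{eq:sample}, then $\E_k\bar z_k=0$, and then \eqref{eq:G}
and~\eqref{eq:small}:
\[
n_cM=\Av\|h_{i,k}\|^2\le2\Av\|v_k+z_{i,k}\|^2+2R
\le2(\sigma_*^2+G+R)\le2\sigma_*^2+\frac{n_c}{2}(B+M).
\]
Hence $M\le M_*$. Substituting this and $d_0\le M_*$ into Lemma~\ref{lem:D},
Lemma~\ref{lem:R} and~\eqref{eq:G} gives~\eqref{eq:explicit}. As $G,\Delta_T\ge0$
and $n/T\le\eps$, all three estimates~\eqref{eq:claim} follow.
\end{proof}

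For $\gamma<1$, the mean direction $m_k$ need not be close to $v_k$. One more
lemma, proved in the appendix, takes the place of that property.

\begin{lemma}\label{lem:pb}
Let $q=1+\gamma$ and $A=\Av\langle v_k,m_k\rangle$. Then
\begin{subequations}
\begin{align}
\Av\|m_k\|^2&\le n_cM,\label{eq:pb1}\\
n_cM&\le qA+\Av\|h_{i,k}-v_k\|^2+2n_c,\label{eq:pb2}\\
\Av\|h_{i,k}\|_q^q&\le qs^{1-\gamma}A+\Av\|h_{i,k}-v_k\|_q^q.\label{eq:pb3}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pb}]
Part (i) is proved in Section~\ref{sec:drift}.

(ii) Lemma~\ref{lem:descent}, \eqref{eq:pb1} and $q\le2$ give
\begin{equation}\label{eq:A}
qA\le L_f\eta\,n_cM+\eps(2\Delta_0+L_fM).
\end{equation}
Insert this and $\Av\|h_{i,k}-v_k\|^2\le2\sigma_*^2+2R$ into~\eqref{eq:pb2}. By
\eqref{eq:small},
\[
n_cM\le\frac{n_c}{4}M+\frac{n_c}{4}(B+M)+2\sigma_*^2+2n_c.
\]
Hence $M\le M_*+4$, and Lemma~\ref{lem:D} gives the claim.

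(iii) Let $T\to\infty$. Since $M$ stays bounded, $R\to0$ by Lemmas~\ref{lem:R}
and~\ref{lem:D}, and $\limsup A\le0$ by~\eqref{eq:A}. The inequalities of H\"older
and Minkowski give
\[
\big(\Av\|h_{i,k}-v_k\|_q^q\big)^{1/q}\le p^{1/q-1/2}\big(\sigma_*+\sqrt R\big).
\]
By~\eqref{eq:pb3}, it follows that
$\limsup(\Av\|h_{i,k}\|_q^q)^{1/q}\le p^{1/q-1/2}\sigma_*$. Apply Minkowski's
inequality to $v_k=h_{i,k}-(h_{i,k}-v_k)$.
\end{proof}

\section{Examples}

\subsection{Drift of ZOOM-PB Away from the Minimizer}\label{sec:drift}

Fix $\gamma\in[\frac12,1)$. Since $2^\gamma<2$, there is $a\in(0,1)$ with
\[
\beta:=\tfrac13\big(2(1-a)^\gamma-(2+a)^\gamma\big)>0.
\]
For instance, $a=0.1$ works for the value $\gamma=0.7$ used in the experiments
of~\cite{zoom}. Take $p=1$, any connected graph with $n$ divisible by $3$, and the
noiseless costs
\[
F_i(x,\xi_i)=a\sqrt{1+x^2}+c_ix,
\]
where $c_i=2$ for one third of the agents and $c_i=-1$ for the others. Then
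$f(x)=a\sqrt{1+x^2}$ is minimized at $0$, and
Assumptions~\ref{as:first}--\ref{as:last} hold with $L_f=a$, $\zeta=0$ and
$\sigma_2=2$. Start every agent at $0$.

Since $f$ is $a$-Lipschitz, $g_{i,k}\le c_i+a$ for either option and any radius.
Monotonicity of $\sigma$ gives $\bar u_k\le-\beta$ in every round, so
\[
\bar x_k\ge\beta\eta k=\beta k\sqrt{n/T}.
\]
Therefore $\Delta_T\ge a(\beta\sqrt{nT}-1)\to\infty$. Also
$\bar x_k\ge\beta T^{1/4}$ for all $k\ge T^{3/4}$, while $|f'|\le a$ and
$f'(x)\to a$ as $x\to\infty$. Hence $\Av|v_k|^2\to a^2>0$. This proves
Theorem~\ref{thm:pb}(i).\qed

\medskip
Multiplying all the costs by a positive constant preserves the drift, and scales
the limiting gradient and $\sigma_*$ equally. So a floor proportional to $\sigma_*$
cannot be removed from Theorem~\ref{thm:pb}(iii). A variance term is likewise
present in the centralized powerball analysis of~\cite{pbsgd}.

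The example also locates the error in the appendix of~\cite{zoom}. Step (b) there
replaces the conditional mean of $\sigma(g,\gamma)$ by that of $g$, and step (e)
updates $\bar x_k$ with $g$ in place of $\sigma(g,\gamma)$. Neither replacement is
valid for $\gamma<1$.

\subsection{Short Horizons in High Dimension}\label{sec:short}

Even for ZOOM, the condition $T\ge n^3/p$ alone does not give constants independent
of $p$. Take $n=2$, $T=n_c=\kappa_\delta=1$, $p\ge8$ and
$F_i(x,\xi_i)=\frac12\|x\|^2$. Start at $0$ and use Option~1 with
$\delta=(2p)^{-1/4}$. Here $L_f=1$ and $\sigma_*=\Delta_0=d_0=0$. Each agent moves
to $-\frac12\eta p\delta\,e_j$ for its sampled coordinate $j$. Whether or not the
two coordinates agree,
\[
\Delta_1\ge\tfrac14\big(\tfrac12\eta p\delta\big)^2=\tfrac18\sqrt{p/2},
\]
which is unbounded in $p$.

\section{Conclusion}

The convergence theorem for ZOOM reduces to one linear inequality for the mean
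square of the search directions. The proof covers both estimators, any number of
sampled coordinates and the original radii. For ZOOM-PB with $\gamma<1$, the same
argument shows that the agents agree at the claimed rate, but their average can
move away from the minimizer indefinitely. Convergence to stationarity then needs
further assumptions or a modified update, such as the one in~\cite{gain}.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:pb}}

\begin{proof}
Each entry of $u_{i,k}$ vanishes outside an event of conditional probability $1/s$.
By the Cauchy--Schwarz inequality, $\|\E_ku_{i,k}\|^2\le s^{-1}\E_k\|u_{i,k}\|^2$.
Jensen's inequality then gives $\Av\|m_k\|^2\le pM/s=n_cM$, which
is~\eqref{eq:pb1}.

For the other two bounds, drop the indices $i,k$ and note that
$A=\Av\langle v,u\rangle$. The convex function $\|\cdot\|_q^q$ has gradient $qu$ at
the point $g=Ph$. Since $u$ is supported on $\mathcal S$, we have
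$\langle Pv,u\rangle=s\langle v,u\rangle$. The tangent inequality at $Ph$,
evaluated at $Ph-Pv$, therefore reads
\begin{equation}\label{eq:tangent}
\|Ph\|_q^q\le qs\langle v,u\rangle+\|P(h-v)\|_q^q.
\end{equation}
The matrix $P$ is independent of $(h,v)$. Averaging~\eqref{eq:tangent}, using
\eqref{eq:sample} and dividing by $s^\gamma$ gives~\eqref{eq:pb3}.

Finally, $2\gamma\le q\le2$ implies $|t|^{2\gamma}\le1+|t|^q$ and
$|t|^q\le1+t^2$ for all real $t$. So \eqref{eq:tangent} yields
\[
\|u\|^2\le qs\langle v,u\rangle+\|P(h-v)\|^2+2p.
\]
Averaging, using \eqref{eq:sample} and dividing by $s$ gives~\eqref{eq:pb2}.
\end{proof}

\end{document}
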